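# The overparametrization threshold of noisy quantum neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Quantum Neural Network (QNN) is overparametrized once the rank of its Quantum Fisher Information Matrix (QFIM) stops growing with depth. Without noise, this rank is at most the dimension of the dynamical Lie algebra, which is polynomial for free-fermion circuits. Local noise is known to raise the rank. Here we determine how far. Under local depolarizing noise, the saturated rank is the dimension of an orbit of a larger Lie algebra, and it does not depend on the noise strength. For $n$-qubit matchgate circuits, we prove that it jumps from $n(n-1)$ to exactly $2^{2n-1}-2$. For the Hamiltonian variational ansatz of the Ising ring, which has only two global generators, it jumps from $O(n)$ to $(1+o(1))\,4^{n-1}/n$. These values are, respectively, exactly and asymptotically the largest that the symmetries of the circuits allow. Thus, arbitrarily weak noise makes the overparametrization threshold of both models exponential. For permutation-invariant QNNs the threshold stays polynomial.

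## I. Introduction

Neural networks often become easier to train when they have more parameters than their task seems to need. Larocca *et al.* [1] made this phenomenon precise for Quantum Neural Networks (QNNs). They call a circuit overparametrized when its Quantum Fisher Information Matrix (QFIM) has reached its largest attainable rank, and they bound this rank by the dimension of the Dynamical Lie Algebra (DLA). The theory is most useful when the DLA has polynomial dimension. The standard examples are free-fermion circuits [2, 3] and permutation-invariant circuits [4].

García-Martín, Larocca and Cerezo [5] showed that hardware noise changes this picture. They proved that global depolarizing noise cannot raise the rank. However, when they simulated a ten-qubit Ising ansatz under *local* depolarizing noise, all forty eigenvalues of the QFIM became non-zero. They left the analysis of the rank open. Later works studied the optimization of noisy overparametrized circuits [6] and the effect of noise on the QFIM spectrum [7]. To our knowledge, no super-polynomial lower bound on the noisy rank was known for any circuit with a polynomial DLA.

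The simulation of Ref. [5] suggests a question: *if one keeps adding layers to that noisy circuit, when does it become overparametrized again?* One might expect a polynomial answer, since Pauli noise preserves the Majorana degree of an operator, and observables in the DLA remain easy to simulate [8].

In this work we show that the answer is $\Theta(4^n/n)$ parameters, for every noise probability $0<p<1$. We find the saturated rank up to an exponentially small relative error, and for matchgate circuits with independent angles we find it exactly. In both models, the noisy state can move in essentially every direction that respects the symmetries of the circuit.

Our starting point is a Lie-algebraic formula for the saturated rank. It adapts the accessibility theory of discrete-time systems [9], and it parallels the DLA of circuits with fixed unitary gates [10] and the system algebras of controlled Lindblad equations [11, 12]. It is also known that *strong* dissipation can enlarge a control algebra through the Zeno effect [13]. Our main contribution is to evaluate the formula for free-fermion circuits of arbitrary size. The Ising ring is the difficult case, because neither its gates nor its noise can address an individual qubit.

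## II. Framework

### A. Noisy quantum neural networks

We consider $M$ gates $e^{-i\theta_mH_m}$ acting on an $n$-qubit state $\rho$. The generators $H_m$ run periodically through a list of $K$ Hermitian operators, each a combination of Pauli strings of weight at most $k$. We write $A_H=-i[H,\cdot\,]$, so that the $m$-th gate is the channel $e^{\theta_mA_{H_m}}$.

As in Ref. [5], every qubit is depolarized with probability $p$ before and after each gate. Let $W$ be the superoperator that multiplies each Pauli string by its weight. Then the noise channel is $\mathcal N=(1-p)^W$, and the output state is

$$
\widetilde\rho_{\boldsymbol\theta}=\mathcal N\,e^{\theta_MA_{H_M}}\,\mathcal N\cdots\mathcal N\,e^{\theta_1A_{H_1}}\,\mathcal N\rho . \tag{1}
$$

Throughout, $0<p<1$.

### B. Dynamical Lie algebra, quantum Fisher information, and overparametrization

The DLA $\mathfrak g$ is the real Lie algebra generated by the $iH_m$. If $\widetilde\rho_{\boldsymbol\theta}=\sum_\mu\pi_\mu|\mu\rangle\langle\mu|$, the QFIM has entries

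$$
F_{ab}=\sum_{\mu,\nu}\frac{2\,\mathrm{Re}\big[\langle\mu|\partial_a\widetilde\rho_{\boldsymbol\theta}|\nu\rangle\langle\nu|\partial_b\widetilde\rho_{\boldsymbol\theta}|\mu\rangle\big]}{\pi_\mu+\pi_\nu}. \tag{2}
$$

The last noise channel makes every $\pi_\mu$ positive. Hence $F$ is the Gram matrix of the derivatives $\partial_a\widetilde\rho_{\boldsymbol\theta}$ in a positive definite inner product, and its rank is that of the Jacobian of $\boldsymbol\theta\mapsto\widetilde\rho_{\boldsymbol\theta}$.

**Definition 1 (Saturated rank and threshold).** Let $R_M=\max_{\boldsymbol\theta}\operatorname{rank}F$ for the noisy circuit with $M$ gates. The *saturated rank* is $\widetilde R=\max_MR_M$. The *overparametrization threshold* $M_c$ is the least $M$ with $R_M=\widetilde R$.

By analyticity, the rank equals $R_M$ at almost every $\boldsymbol\theta$.

## III. Results

### A. Two-qubit toy model

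Take the single generator $H=Z\otimes Z$ and the input $|+\rangle^{\otimes2}$. Without noise all gates merge, and the rank is one. The part of the state that moves lies in the plane spanned by

$$v=X\otimes I+I\otimes X,\qquad w=Y\otimes Z+Z\otimes Y,$$

where $A_Hv=2w$ and $A_Hw=-2v$.

The noise multiplies $v$ by $1-p$ and $w$ by $(1-p)^2$. Moving it past a gate therefore rescales the transitions $v\to w$ and $w\to v$ by reciprocal factors. Two gates at different depths control these transitions independently, and the rank becomes two. The noise has split the generator into a part that raises the weight and a part that lowers it.

### B. The noisy dynamical Lie algebra

In general, write $A_H=\sum_sA_H^{(s)}$, where $A_H^{(s)}$ changes the Pauli weight by $s$.

**Definition 2 (Noisy DLA).** The noisy DLA $\widetilde{\mathfrak g}$ is the real Lie algebra of superoperators generated by all the $A_{H_m}^{(s)}$.

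Equivalently, $\widetilde{\mathfrak g}$ is the smallest Lie algebra that contains $\mathrm{ad}(\mathfrak g)$ and satisfies $[W,\widetilde{\mathfrak g}]\subseteq\widetilde{\mathfrak g}$.

**Theorem 1.** *For every $0<p<1$,*

$$
\widetilde R=\dim\{B\rho:B\in\widetilde{\mathfrak g}\},\qquad \widetilde R\le M_c\le K(2k-1)\,\widetilde R. \tag{3}
$$

The proof is in Appendix A. In particular, $\widetilde R$ is independent of $p$, so improving the hardware does not bring it closer to the noiseless value.

A symmetry shared by the gates, the input and the noise still bounds the rank. For example, permutation-invariant operators form a space of dimension $\binom{n+3}{3}$. A permutation-invariant QNN with an invariant input therefore has $\widetilde R<\binom{n+3}{3}$ and $M_c=O(Kkn^3)$. We now show that free-fermion structure gives no such protection.

### C. Matchgate circuits

Let $\Pi=X^{\otimes n}$, and call an operator *even* if it commutes with $\Pi$. Consider the generators $X_1,\dots,X_n$ and $Z_1Z_2,\dots,Z_{n-1}Z_n$, with input $|+\rangle^{\otimes n}$. Without noise, $\mathfrak g\cong\mathfrak{so}(2n)$, and the outputs are pure Gaussian states, which form a manifold of dimension $n(n-1)$ [2].

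**Theorem 2.** *For $n\ge3$, the noisy DLA of this circuit acts on even operators as $\bigoplus_{q=1}^{n-1}\mathfrak{sl}\big(\binom{2n}{2q},\mathbb R\big)$. For every $0<p<1$,*

$$
\widetilde R=2^{2n-1}-2. \tag{4}
$$

See Appendix B for the proof. There are $2^{2n-1}$ even Pauli strings, and the coefficients of $I$ and $\Pi$ cannot depend on $\boldsymbol\theta$. Theorem 2 says that all the other coefficients can locally be varied independently.

### D. Hamiltonian variational ansatz

We now turn to the circuit simulated in Ref. [5]. Its input is $|+\rangle^{\otimes n}$, and each of its $L=M/2$ layers applies a gate generated by $H_Z$ and then one generated by $H_X$, where

$$
H_Z=\sum_{i=1}^nZ_iZ_{i+1},\qquad H_X=\sum_{i=1}^nX_i,\qquad Z_{n+1}=Z_1. \tag{5}
$$

On the full Hilbert space its DLA has dimension $3n-1$ [3].

The noisy output is even and invariant under the dihedral group of the ring. Let $N_n$ be the number of dihedral orbits of even Pauli strings. Symmetry alone gives $\widetilde R\le N_n-2$. Our main result is that this bound is attained up to an exponentially small fraction.

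**Theorem 3.** *There are constants $C,c>0$ such that, for all $n\ge3$ and all $0<p<1$, the ansatz of Eq. (5) satisfies*

$$
(1-Ce^{-cn})\,\frac{4^{n-1}}{n}\;\le\;\widetilde R\;\le\;N_n-2\;\le\;(1+Ce^{-cn})\,\frac{4^{n-1}}{n}. \tag{6}
$$

*Moreover, $R_{2L}\ge\min\{L,\widetilde R\}$ for every $L$, and $\widetilde R\le M_c<2\widetilde R$.*

The proof is in Appendix C and has two parts. First, $\widetilde{\mathfrak g}$ contains an element that has rank one on the symmetric operators of almost every Majorana sector. This turns the orbit problem into a question about invariant subspaces. Second, the weight of a typical Pauli string, followed along the Clifford dynamics that the ansatz can implement, responds to local changes in a way that identifies the string up to a symmetry of the ring. This substitutes for the missing local control.

These results also hold when the noise is not exactly depolarizing.

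**Corollary 1.** *Fix $n$ and $p$, and replace $\mathcal N$ in Eq. (1) by $\mathcal N\circ\mathcal P$, where $\mathcal P$ is a Pauli channel. Then Eq. (4) holds for almost every $\mathcal P$, and for every $\mathcal P$ close enough to the identity. The same is true of Eq. (6) within the family of dihedral-invariant Pauli channels.*

We prove this in Appendix F.

## IV. Implications for capacity measures

The effective quantum dimension of Ref. [14] is the rank of the QFIM. Without noise it is at most $\dim\mathfrak g$. Theorem 3 shows that with noise it obeys no bound that is polynomial, or even sub-exponential, in $\dim\mathfrak g$. For the Ising ansatz it lies between $L$ and $2L$ at almost every point until $L$ is exponentially large. For large $n$, the growth of the rank seen in Ref. [5] thus continues through every polynomial depth.

At the threshold, the expected number of depolarizing events is $pn(M_c+1)=\Theta(p\,4^n)$. Saturating the rank with a bounded expected number of faults would require $p=O(4^{-n})$.

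This does not imply that training needs exponentially many parameters. A loss whose observable lies in $i\mathfrak g$ depends on only $\dim\mathfrak g$ linear functionals of the state, so it is blind to almost all of the new directions. Without noise, the rank of the QFIM and the number of directions relevant to such a loss are both polynomial. With noise they are exponentially far apart. A notion of overparametrization meant to predict noisy trainability should therefore refer to the measurement or, as proposed in Ref. [5], to the sizes of the eigenvalues.

## V. Conclusions

We have determined the saturated rank of two standard efficiently overparametrizable QNNs under local depolarizing noise. In both, it is set by the symmetries of the circuit, and the smallness of the noiseless DLA leaves essentially no trace.

Theorem 3 is asymptotic. We have not optimized its constants, and it does not give the value of $\widetilde R$ at $n=10$. We also do not know whether $\widetilde R=N_n-2$ for all large $n$. Equality fails at $n=4$, where $\sum_{\sigma=X,Y,Z}(\sigma_1\sigma_3+\sigma_2\sigma_4)$ has definite weight and commutes with both generators. Finally, the threshold $M_c$ of the Ising ansatz is determined only up to a factor of two, and it remains open whether every gate adds one direction until saturation.

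## Appendix A: Proof of Theorem 1

We follow the usual accessibility argument [9]. Set $\lambda=1-p$, $B_0=0$, and

$$
B_m=\mathcal N^{-m}A_{H_m}\mathcal N^m=\sum_s\lambda^{-ms}A_{H_m}^{(s)}\in\widetilde{\mathfrak g}\qquad(m\ge1). \tag{A1}
$$

Then $\widetilde\rho_{\boldsymbol\theta}=\mathcal N^{M+1}\sigma_M(\boldsymbol\theta)$, where $\sigma_M=g\rho$ and $g=e^{\theta_MB_M}\cdots e^{\theta_1B_1}$. Since $\mathcal N$ is invertible, $R_M$ is the largest Jacobian rank of $\sigma_M$. It is non-decreasing in $M$, because the last angle can be set to zero. Each $g^{-1}\partial_mg$ lies in $\widetilde{\mathfrak g}$, so $R_M\le\dim\widetilde{\mathfrak g}\rho$.

**Lemma 1.** *If $B_m,\dots,B_{m+d}$ generate $\widetilde{\mathfrak g}$ and $R_{m+d}=R_m$, then $R_m=\dim\widetilde{\mathfrak g}\rho$.*

*Proof.* By the constant rank theorem, $\sigma_m$ maps a small neighbourhood of a point of maximal rank onto a submanifold $\mathcal S$ of dimension $R_m$. Let $\sigma=\sigma_m(\boldsymbol\theta)$ with $\boldsymbol\theta$ in this neighbourhood. The tangent space $T_\sigma\mathcal S$ contains $B_m\sigma$.

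At $(\boldsymbol\theta,0,\dots,0)$, the derivatives of $\sigma_{m+d}$ span $T_\sigma\mathcal S$ together with $B_{m+1}\sigma,\dots,B_{m+d}\sigma$. As the rank does not increase, these vectors also lie in $T_\sigma\mathcal S$. Brackets of vector fields tangent to $\mathcal S$ are tangent to $\mathcal S$, so $\widetilde{\mathfrak g}\sigma\subseteq T_\sigma\mathcal S$. Finally, $\widetilde{\mathfrak g}\sigma=g\,\widetilde{\mathfrak g}\rho$ has the same dimension as $\widetilde{\mathfrak g}\rho$. ∎

Two anticommuting Pauli strings carry different non-identity letters on some site. Hence only $|s|\le k-1$ occurs in Eq. (A1). Among any $d=K(2k-1)$ consecutive gates, each generator appears $2k-1$ times, with spacing $K$. The numbers $\lambda^{-Ks}$ are distinct, so by the Vandermonde determinant the corresponding $B_m$ span all the components $A_H^{(s)}$. By Lemma 1, the rank grows by at least one every $d$ gates until it equals $\dim\widetilde{\mathfrak g}\rho$. Together with $R_M\le M$, this proves the theorem. ∎

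## Appendix B: Proof of Theorem 2

We will repeatedly use the following *splitting principle*. Suppose that commuting diagonalizable superoperators $D$ satisfy $[D,\widetilde{\mathfrak g}]\subseteq\widetilde{\mathfrak g}$. Then $\widetilde{\mathfrak g}$ contains the components of each of its elements in the joint eigenspaces of the maps $[D,\cdot\,]$. The same holds for the complexification $\widetilde{\mathfrak g}_{\mathbb C}$. The condition on $D$ is satisfied by $W$ and by its conjugates under noiseless circuits.

Define the Majorana operators

$$\gamma_{2i-1}=X_1\cdots X_{i-1}Z_i,\qquad \gamma_{2i}=X_1\cdots X_{i-1}Y_i .$$

Up to phases, the even Pauli strings are the products $\gamma_S$ over subsets $S\subseteq\{1,\dots,2n\}$ of even size, and the generators are the $\gamma_a\gamma_b$ with $b=a+1$. The commutator with $\gamma_a\gamma_b$ sends $\gamma_S$ to a non-zero multiple of $\gamma_{S\triangle\{a,b\}}$ if $S$ contains exactly one of $a,b$, and to zero otherwise. These transitions preserve $|S|$ and connect all subsets of a given size, which gives the sectors of Ref. [15].

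Gates with angle $\pi/4$ transpose adjacent Majoranas up to sign. So for every permutation $\pi$, the splitting principle applies to the diagonal superoperator that multiplies $\gamma_S$ by the weight of $\gamma_{\pi(S)}$. We claim that, for fixed $a,b$, the changes in these weights determine the transition.

Pick two further indices $c\ne d$, and a permutation sending $(c,a,b,d)$ to $(1,2,3,4)$. The permuted transition alters only the first two qubits. When $a\in S$ it acts as follows.

| $S\cap\{c,d\}$ | First two letters | Weight change $\Delta(c,d)$ |
|---|---|---|
| $\emptyset$ | $ZX\to IY$ | $-1$ |
| $\{c\}$ | $XI\to YZ$ | $+1$ |
| $\{d\}$ | $ZY\to IX$ | $-1$ |
| $\{c,d\}$ | $XZ\to YI$ | $-1$ |

When $b\in S$, the arrows and signs are reversed.

Thus $\Delta(c,d)=\Delta(d,c)$ exactly when $c$ and $d$ are both inside or both outside $S$. Such a pair exists because $2n-2\ge3$, and the common value tells us which of $a,b$ lies in $S$. The set $S\setminus\{a,b\}$ has odd size, so it contains some but not all of the other $2n-2$ indices. The second row of the table then identifies it. This proves the claim.

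Splitting now shows that the restriction of $\widetilde{\mathfrak g}$ to even operators contains the matrix unit of every transition. These matrix units generate the stated direct sum, which in turn contains all the restricted generators. The input $\rho=2^{-n}\prod_i(I+X_i)$ has a non-zero component of every even degree. Hence $\dim\widetilde{\mathfrak g}\rho=\sum_{q=1}^{n-1}\binom{2n}{2q}=2^{2n-1}-2$. ∎

## Appendix C: Proof of Theorem 3

From here on we work with complex operators and the normalized Hilbert–Schmidt inner product. A *string* is an element $X^{\boldsymbol\alpha}Z^{\boldsymbol\beta}$ of the orthonormal Pauli basis, and we refer to its factors $XZ$ as letters $Y$. The *support* of an operator is the set of strings on which it has a non-zero coefficient.

The bond closing the ring is $Z_nZ_1\propto\Pi\gamma_{2n}\gamma_1$. Its transitions send $|S|$ to $2n-|S|$. The transitions of $H_Z$ and $H_X$ therefore divide the even strings other than $I$ and $\Pi$ into the connected sectors

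$$
\mathcal O_q=\{\gamma_S:\ |S|=2q\ \text{ or }\ |S|=2n-2q\},\qquad 1\le q\le n/2 .
$$

Let $V_q$ be the space of dihedral-invariant operators supported in $\mathcal O_q$. It is preserved by $\widetilde{\mathfrak g}$ and $W$. Call a subspace *stable* if it is invariant under $A_{H_Z}$, $A_{H_X}$ and $W$. We need two lemmas, proved in Appendices D and E.

**Lemma 2.** *For $3\le q\le n/2$ there are stable subspaces $U_q\subseteq V_q$, each containing an operator whose support is all of $\mathcal O_q$, such that $\widetilde R\ge\sum_q\dim U_q$.*

**Lemma 3.** *There is a set of "regular" even strings, containing all but a fraction $e^{-\Omega(n)}$ of the even strings, with the following property. If $P$ is regular and $E$ is the orthogonal projector onto a stable space of even operators, then $EP$ is supported on the dihedral orbit of $P$.*

**Lower bound.** Let $P\in\mathcal O_q$ be regular, with $q\ge3$, and let $E$ project onto $U_q$. By Lemma 2, $EP\neq0$. The operator $EP$ is dihedral-invariant, so by Lemma 3 it is a multiple of the orbit sum of $P$. Thus $U_q$ contains the orbit sum of every regular string in $\mathcal O_q$. Orbits have at most $2n$ elements, and $\mathcal O_1\cup\mathcal O_2$ has $O(n^4)$ elements. Therefore

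$$
\widetilde R\ge\frac{(1-e^{-\Omega(n)})\,2^{2n-1}-O(n^4)}{2n}.
$$

**Upper bound.** We already noted that $\widetilde R\le N_n-2$. A non-trivial dihedral element has at most $n/2+1$ cycles on the sites. Burnside's lemma gives $N_n\le4^{n-1}/n+2^{n+2}$. This proves Eq. (6), with small $n$ absorbed into $C$.

**Growth with depth.** The superoperator $A_{H_X}$ has only the component $s=0$, and $A_{H_Z}$ has only $s=\pm1$. Hence $B_{2L-1},B_{2L},B_{2L+1}$ generate $\widetilde{\mathfrak g}$. We have $R_1=1$, because $[H_Z,\mathcal N\rho]\ne0$. Lemma 1 and induction give $R_{2L-1}\ge\min\{L,\widetilde R\}$, which implies the remaining claims. ∎

## Appendix D: Proof of Lemma 2

**Positivity.** Set $J_X=\frac12[H_X,\cdot\,]$ and $J_Z=-\frac12[H_Z,\cdot\,]$, which lie in $\widetilde{\mathfrak g}_{\mathbb C}$. Their non-zero terms send a string $P$ to $X_iP$ or to $PZ_iZ_{i+1}$, and these are again strings, with no sign. So $J_X$ and $J_Z$ are symmetric matrices with entries $0$ and $1$. By connectedness, the symmetric matrix

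$$g_0=\exp(J_X+J_Z)$$

has strictly positive entries on $\mathcal O_q\times\mathcal O_q$.

Let $\Theta$ be transposition, which multiplies a string by $(-1)^{\#Y}$. Since $H_X$ and $H_Z$ are symmetric, $\Theta$ anticommutes with $J_X$ and $J_Z$. Hence $g_0^{-1}=\Theta g_0\Theta$.

The map $J_X$ exchanges the letters $Y$ and $Z$, one site at a time. It is thus a direct sum of adjacency matrices of hypercubes, whose dimensions count the letters in $\{Y,Z\}$. For $\gamma_S$ this count is the number of pairs $\{2i-1,2i\}$ that meet $S$ exactly once, and its maximum on $\mathcal O_q$ is $2q$. The extreme eigenvalues of $J_X$ on this sector are therefore $\pm2q$. The projector $E_+$ onto the eigenvalue $2q$ averages over the largest hypercubes, so it has non-negative entries. The projector onto $-2q$ is $E_-=\Theta E_+\Theta$.

**An element of rank one.** The DLA contains $i\Pi H_X=i\sum_i\prod_{l\ne i}X_l$, which is one of its $3n-1$ basis elements in Ref. [3, Sec. 2.5].

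Let $W'$ multiply each string by the weight it has after conjugation by $e^{-i\pi H_Z/4}$. Up to a phase, this conjugation multiplies the string by all bonds that anticommute with it. Let $\Xi\in\widetilde{\mathfrak g}_{\mathbb C}$ be the component of $[\Pi H_X,\cdot\,]$ that raises both $W$ and $W'$ by $n-2$. It annihilates every string unless both weights are at most two.

For $q\ge3$, the strings in $\mathcal O_q$ of weight at most two consist of two letters from $\{Y,Z\}$ at distance $q$. They have $W'=2+2\,\#Y$, so only the strings $Z_iZ_{i+q}$ remain. For these,

$$
[\Pi H_X,Z_iZ_{i+q}]=2\,\Pi(X_i+X_{i+q})Z_iZ_{i+q}.
$$

Both strings on the right have one $Y$, one $Z$, and $X$ everywhere else. The conjugation only turns the two neighbours of the $Z$ into $Y$, so $W=W'=n$. Consequently,

$$
\Xi|_{V_q}=|w\rangle\langle v|,
$$

where $v$ is the normalized orbit sum of $Z_1Z_{1+q}$, and $w\ne0$ has non-negative coefficients.

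**Separating the sectors.** Let $\Xi_q\in\widetilde{\mathfrak g}_{\mathbb C}$ be the component of $g_0\Xi g_0^{-1}$ with eigenvalue $4q$ under $[J_X,\cdot\,]$. It vanishes on $V_{q'}$ for $q'<q$, where the spectrum of $J_X$ is too narrow. Using $\Theta v=v$, on $V_q$ we get

$$
\Xi_q=E_+g_0|w\rangle\langle v|g_0^{-1}E_-=|w'\rangle\langle\Theta v'|,\qquad w'=E_+g_0w,\quad v'=E_+g_0v .
$$

Both $w'$ and $v'$ are non-zero and have non-negative coefficients.

Let $G$ be the connected Lie group with Lie algebra $\widetilde{\mathfrak g}_{\mathbb C}+\mathbb CW$. It normalizes $\widetilde{\mathfrak g}_{\mathbb C}$ and preserves each sector. Define $U_q=\operatorname{span}(Gw')\subseteq V_q$. This subspace is stable, and it contains $g_0w'$, whose support is all of $\mathcal O_q$.

For $g\in G$, the vector $g\,\Xi_q\,g^{-1}\rho$ lies in $\widetilde{\mathfrak g}_{\mathbb C}\rho$. Its components in the sectors $q'<q$ vanish, and its component in $V_q$ is

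$$\langle\Theta v',g^{-1}\rho\rangle\;gw' .$$

Since $\Theta\rho=\rho$, the scalar equals $\langle v',g_0\rho\rangle$ at $g=g_0$. This is positive, because $\rho$ has non-negative coefficients and its support contains $X_1\cdots X_q\in\mathcal O_q$. By analyticity the scalar is non-zero on a dense subset of $G$, so these components span $U_q$.

The families of vectors obtained for different $q$ are in block triangular form. Therefore $\dim_{\mathbb C}\widetilde{\mathfrak g}_{\mathbb C}\rho\ge\sum_q\dim U_q$. As $\widetilde{\mathfrak g}\rho$ consists of Hermitian operators, the left side equals $\dim_{\mathbb R}\widetilde{\mathfrak g}\rho=\widetilde R$. ∎

## Appendix E: Proof of Lemma 3

We may assume $n\ge9$. The Clifford automaton below and its gliders are well known [16], and such automata have been used for global control of open chains [17]. Here we combine them with the weight $W$ to distinguish strings on a ring.

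### 1. Light-cone coordinates

For an even string $P$, let $\zeta_i=+1$ if $P$ commutes with $Z_i$, and $-1$ otherwise. Define $\eta_i$ in the same way using $Y_i$, and extend both periodically to $i\in\mathbb Z$. The letters $I,X,Y,Z$ correspond to $(\zeta,\eta)=(+,+),(-,-),(-,+),(+,-)$. Choose $x,y\in\{\pm1\}^{\mathbb Z}$ with

$$
\zeta_i=x_{-i}\,y_i,\qquad \eta_i=x_{-i-1}\,y_{i-1}. \tag{E1}
$$

Eliminating $x$ gives $y_{i+1}=y_{i-1}\eta_i\zeta_{i+1}$. So there are exactly four solutions. They differ by a *gauge change*, which multiplies $x$ and $y$ by the same 2-periodic sign sequence.

Shifting $i$ by $n$ gives another solution. Hence $x_{l-n}=\epsilon_lx_l$ and $y_{l+n}=\epsilon_ly_l$ for a 2-periodic sequence $\epsilon_l$. Because $P$ is even, $1=\prod_{i=1}^n\zeta_i\eta_i=\epsilon_0\epsilon_1$. Thus $\epsilon_l=\epsilon$ is constant. Conversely, any choice of $\epsilon$ and of the $2n$ signs $x_l,y_l$ with $0\le l<n$ defines an even string. Uniform choices give a uniformly random even string.

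Translating the ring shifts $x$ and $y$ in opposite directions. The reflection $i\mapsto-i$ exchanges them.

Let $\mathcal K$ be conjugation by $e^{-i\pi H_X/4}e^{-i\pi H_Z/4}$. Up to phases it acts as $(\zeta_i,\eta_i)\mapsto(\zeta_{i-1}\eta_i\zeta_{i+1},\,\zeta_i)$, which is the shift $(x_l,y_l)\mapsto(x_{l+1},y_{l+1})$. Writing $[\cdot]$ for an indicator, the number of identity letters in $\mathcal K^tP$ is

$$
f_t(P)=\sum_{i\bmod n}[x_{t-i}=y_{t+i}]\,[x_{t-i-1}=y_{t+i-1}],\qquad t\in\mathbb Z_n. \tag{E2}
$$

### 2. Moves and their signatures

Let $\Gamma=[A_{H_X},A_{H_Z}]$. It is a non-zero multiple of the commutator with $\sum_j(Y_jZ_{j+1}+Z_jY_{j+1})$. We call its non-zero matrix elements $P\to P'$ *moves*. The reverse of a move is a move.

By Eq. (E1), $P$ anticommutes with $Y_jZ_{j+1}$ exactly when $y_{j-1}\ne y_{j+1}$, and the corresponding move flips $y_j$. Here and below, a flip applies to the whole residue class modulo $n$. By reflection, the other moves flip an $x_j$ with $x_{j-1}\ne x_{j+1}$.

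The *signature* of a move is the function $t\mapsto f_t(P')-f_t(P)$. To express it, define the *readouts*

$$
r_{z,l,s}(t)=z_{\,m+s z_m},\qquad m=l+2t, \tag{E3}
$$

for $z\in\{x,y\}$, $l\in\mathbb Z$ and $s=\pm1$. These are sign-valued functions on $\mathbb Z_n$, and $r_{z,l+n,\epsilon s}=\epsilon\,r_{z,l,s}$.

Suppose that $y_{j-1}=s=-y_{j+1}$, and put $m=2t-j-1$. The two terms of Eq. (E2) that contain $y_j$ add up to

$$
[x_{m+1}=y_j][x_m=s]+[x_m=-s][x_{m-1}=y_j]=[y_j=x_{m+sx_m}].
$$

Hence the move that flips $y_j$ has signature

$$
-y_j\,r_{x,\,-j-1,\,y_{j-1}}. \tag{E4}
$$

The same formula holds with $x$ and $y$ exchanged.

Let $\Lambda(P)$ be the set of all functions $\pm r_{z,l,s}$. It has at most $8n$ elements, it is closed under the time shift $t\mapsto t+1$, and it contains the signature of every move from $P$. It is also gauge independent, since replacing $z_l$ by $h_lz_l$ with $h$ 2-periodic acts as

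$$
r_{z,l,s}\ \longmapsto\ h_{l+1}\,r_{z,l,\,sh_l}. \tag{E5}
$$

A move at position $j$ changes each readout at no more than four times $t$, because $l+2t$ must be congruent to $j-1$, $j$ or $j+1$ modulo $n$.

### 3. Regular strings

Call $P$ *good* if:

- **(a)** $\Lambda(P)$ has $8n$ elements, and any two of them differ at nine or more times;
- **(b)** for each $z\in\{x,y\}$, each $s=\pm1$ and each parity, there is an integer $j$ of that parity with $z_{j-1}=s=-z_{j+1}$.

Call $P$ *regular* if $P$ and all strings one move away from it are good.

To count regular strings, fix $\epsilon$ and draw the $2n$ free signs uniformly. We have

$$
2z_{m+sz_m}=z_{m-1}+z_{m+1}+s\,z_m(z_{m+1}-z_{m-1}).
$$

For different labels $(z,m,s)$ with $0\le m<n$, these multilinear polynomials are distinct, even up to sign. So take two readouts $r,r'$ with different labels $0\le l,l'<n$, and a sign $\tau$. At each $t$, the event $r(t)\ne\tau r'(t)$ is non-empty and depends on at most six signs. Its probability is therefore at least $2^{-6}$. Each sign is involved at a bounded number of times $t$, so $\Omega(n)$ of these events are independent. A Chernoff bound and a union bound over $O(n^2)$ pairs show that (a) fails with probability $e^{-\Omega(n)}$.

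Each case of (b) has $\Omega(n)$ independent trials with success probability $1/4$, so (b) also fails with probability $e^{-\Omega(n)}$. Finally, multiplication by any one of the $2n$ strings $Y_jZ_{j+1}$, $Z_jY_{j+1}$ preserves the uniform distribution. Another union bound shows that only a fraction $e^{-\Omega(n)}$ of the even strings are not regular.

### 4. Strings in the support of $EP$ have the same readouts

The projector $E$ commutes with the Hermitian superoperators $iA_{H_Z}$, $iA_{H_X}$ and $W$. It therefore commutes with $\Gamma$ and with the diagonal superoperators $f_t=n-\mathcal K^{-t}W\mathcal K^t$. Hence it commutes with $\Gamma_\varphi$, the part of $\Gamma$ made of the moves with signature $\varphi$.

Let $P$ be good, and let $P\to P'$ be a move with signature $\varphi$. The $8n$ signed readouts of $P'$ are still distinct, since $9>4+4$. By Eq. (E4), different moves from $P'$ have different signatures. So $\Gamma_{-\varphi}P'=\alpha P$ with $\alpha\neq0$, and

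$$EP=\alpha^{-1}\Gamma_{-\varphi}\,EP' .$$

This has the following consequence.

> **(∗)** Every $Q\in\operatorname{supp}EP$ has a move $Q\to Q'$ with signature $\varphi$ and with $Q'\in\operatorname{supp}EP'$.

By (b) and Eq. (E4), every element of $\Lambda(P)$ is, up to a sign and a time shift, the signature of a move from $P$. Thus (∗) gives $\Lambda(P)\subseteq\Lambda(Q)$. Since $|\Lambda(Q)|\le8n$, we conclude that $\Lambda(Q)=\Lambda(P)$.

From now on, let $P$ be regular and fix $Q\in\operatorname{supp}EP$. The same argument applies to $P'$, so the moves matched in (∗) also satisfy $\Lambda(Q')=\Lambda(P')$.

### 5. Recovering the positions

In this step we regard readouts up to sign. Define the *rungs* and *tiles* of a string by

$$
\mathsf R(z,l)=\{r_{z,l,+},\,r_{z,l,-}\},\qquad 
\mathsf T(z,j,s)=\mathsf R(z,j)\cup\{r_{z,j-1,s},\,r_{z,j+1,s}\}.
$$

Both $P$ and $Q$ have $2n$ disjoint rungs and $4n$ distinct tiles. By Eq. (E3), a move that flips $z_j$ changes the value at $t=0$ of exactly the readouts in $\mathsf T(z,j,z_{j-1})$. We call this the tile of the move.

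The tile of $P\to P'$ is determined by the two unlabelled sets $\Lambda(P)$ and $\Lambda(P')$. Indeed, by (a), each new function is within Hamming distance four of exactly one old function, namely the one it came from. The same applies to $Q\to Q'$. So the moves matched in (∗) have the same tile.

The time shift sends $\mathsf T(z,j,s)$ to $\mathsf T(z,j+2,s)$. By (b), every tile of $P$ is a shift of the tile of some move, and is therefore a tile of $Q$. By counting, $P$ and $Q$ have the same family of tiles.

Join two readouts by an edge if they lie together in two tiles. From the definition of the tiles, this happens exactly when they have the same $z$ and their positions are equal or adjacent modulo $n$. Two readouts have the same closed neighbourhood in this graph exactly when they form a rung. The tiles therefore determine the rungs, and their arrangement into two cycles of length $n$. The orientations are determined too, because the time shift advances each cycle by two steps and $2\not\equiv-2\pmod n$.

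We may replace $Q$ by a dihedral image, since this changes neither the signatures nor the tiles of its moves. After a reflection if needed, and a translation, there is a $d$ such that for all $l$

$$
\mathsf R_Q(y,l)=\mathsf R_P(y,l),\qquad \mathsf R_Q(x,l)=\mathsf R_P(x,l+d).
$$

Take a move of $P$ that flips $y_j$. A tile contains only one full rung, so the matching move of $Q$ is at the same position. By Eq. (E4), their common signature lies in both $\mathsf R_P(x,-j-1)$ and $\mathsf R_Q(x,-j-1)$. Hence $d\equiv0\pmod n$. All rungs now agree, and every move of $P$ is matched by a move of $Q$ at the same position with the same signature.

### 6. Recovering the signs

Let $(\hat x,\hat y)$ be coordinates of $Q$. The product of the two readouts in $\mathsf R(z,j)$ is, up to an overall sign,

$$t\mapsto z_{j+2t-1}\,z_{j+2t+1}.$$

So this function agrees for $z$ and $\hat z$ up to an overall sign. If $P$ has a move at $z_j$, then $Q$ has one at $\hat z_j$. Both functions then equal $-1$ at $t=0$, and so they agree at all times.

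By (b), this applies to both sequences and both parities of $j$. Thus $\hat x_lx_l$ and $\hat y_ly_l$ are 2-periodic. After a gauge change, $\hat y=y$ and $\hat x_l=h_lx_l$ with $h$ 2-periodic.

Finally, compare the signatures of matched moves at some $y_j$. With $l=-j-1$ and $s=y_{j-1}$, Eqs. (E4) and (E5) give

$$r_{x,l,s}=h_{l+1}\,r_{x,l,\,sh_l}.$$

By (a), this forces $h_l=h_{l+1}=1$, so $\hat x=x$. The original string $Q$ is therefore a dihedral image of $P$. ∎

## Appendix F: Proof of Corollary 1

A Pauli channel is diagonal on strings. The output therefore remains even, with parameter-independent coefficients on $I$ and $\Pi$. For the Ising ansatz it also remains dihedral-invariant when $\mathcal P$ is. The upper bounds on the rank thus persist. The output still has full rank, so the rank of the QFIM is still that of the Jacobian.

For the lower bounds, fix $M$, $\boldsymbol\theta$ and a non-zero $\widetilde R\times\widetilde R$ minor of the Jacobian at $\mathcal P=\mathrm{id}$. This minor is a polynomial in the Pauli error probabilities. The relevant channels form a simplex that contains the identity channel. The minor is therefore non-zero near the identity, and it vanishes only on a subset of the simplex of measure zero. ∎
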